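\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{braket}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Cost of a Hard Fidelity Threshold in a Quantum Switch with Clifford End Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum switch needs no purification while its fidelity threshold is at most the fidelity $F_{swap}$ of a plain swap. Above that value, the nested protocols analyzed by Panigrahy, Vasantam, Towsley and Tassiulas spend at least two pairs for each pair they output. We determine how far this overhead can be reduced when the threshold is $F_{swap}+\eps$ and $\eps\to0$. The links have bit-flip or white noise with a fixed parameter $w$, and each delivered pair must meet the threshold conditioned on all recorded outcomes and random choices. We prove that if the end users are limited to Clifford operations, the overhead is $\Omega(1/\ln(1/\eps))$ raw pairs per delivered pair. This holds for every order of purification and swapping, every memory size, and arbitrary operations at the switch. With large memories, ideal gates and deterministic swaps, a purify-and-swap scheme attains this order. For bit-flip noise the constants also match, and the optimal overhead is $(1+o(1))\ln(1/w)/\ln(1/\eps)$. Under the same conditions, controlled-swap gates at the users and the switch reduce the overhead to $O(\eps)$.
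\end{abstract}

\begin{IEEEkeywords}
Quantum Switch; Capacity Region; Entanglement Purification; Clifford Operations; Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
A quantum switch turns entanglement shared with individual users into entanglement between users. Its capacity region is the set of request rates that it can serve with stable queues \cite{Vasantam22}. When the links are noisy, this region depends on the fidelity threshold $F^{th}$ set by the application.

Panigrahy et al.\ \cite{Panigrahy22} computed the region for two architectures, purify-and-swap (PS) and swap-and-purify (SP), in terms of the yield of a given purification protocol. For the nested protocols they evaluated, the region shrinks abruptly whenever one more round of purification becomes necessary. The first such step occurs as soon as $F^{th}$ exceeds the fidelity $F_{swap}$ of a plain swap. However small the excess, at least half of the pairs are then consumed. The authors observed that better purification protocols might narrow the gap to the noiseless region, and they proposed purify-swap-purify as a further architecture.

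In this work, we ask how much of that first step can be removed. Let $\eps=F^{th}-F_{swap}$. One might expect a loss proportional to $\eps$, since replacing an $O(\eps)$ fraction of the pairs by perfect ones raises the average fidelity by $\eps$. But the threshold applies to each pair, and the untouched pairs are known to fail it. We show that Clifford operations cannot spread a small improvement evenly at proportional cost. They must lose a fraction of order $1/\ln(1/\eps)$. Recurrence, pumping and hashing \cite{BBPSSW,Deutsch96,BDSW} all use only Clifford operations, so the bound covers every adaptive combination of them.

Several works have optimized purification beyond \cite{Panigrahy22}. Jia and Chen \cite{Jia24} gave conditions under which purifying first is optimal on a path. Mandilara et al.\ \cite{Mandilara26} optimized both the order of operations and the purification tree. Both works build protocols from a fixed two-to-one routine. Rozp\k{e}dek et al.\ \cite{Rozpedek18} bounded general protocols on a few pairs. Zang et al.\ \cite{Zang24} proved no-go theorems for purifying unknown inputs, and Li et al.\ \cite{Li26} studied distillability under local stabilizer operations. To our knowledge, no earlier bound gives an overhead that is superlinear in $\eps$ for Clifford protocols of unbounded size. Bounds that cut a single link show no loss when $F^{th}$ is below the link fidelity.

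The closest classical result is due to Wu \cite{Wu26}, who proved that time sharing is optimal for linear lossy compression of a Bernoulli source under average distortion. We need a different kind of statement, one that holds for every syndrome and counts all parities whose bias improves even slightly. Our inequality resembles Chang's lemma \cite{Chang02} in form, and the rate bound for codes with locality \cite{Gopalan12} in its extremal example. Its proof uses Ginibre's duplication argument \cite{Ginibre70}, the random-cluster representation \cite{Grimmett06}, and differential inequalities in the style of Moore and Shannon \cite{Moore56}.

\subsection{Contributions}
Our results concern bit-flip or white noise with a fixed parameter $w$, and a threshold that must hold given the record of the protocol.
\begin{itemize}
\item We bound the capacity region of any switch whose end users are limited to Clifford operations. As $\eps\to0$, the overhead is $\Omega(1/\ln(1/\eps))$, whatever the architecture, the memory size and the operations of the switch.
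\item For large memories, ideal gates and deterministic swaps, we give PS schemes of the same order. For bit-flip noise this determines the optimal overhead as $(1+o(1))\ln(1/w)/\ln(1/\eps)$.
\item Under the same conditions, we reach overhead $O(\eps)$ with controlled-swap gates. We also bound from below the number of $T$ gates that the users need for such an overhead.
\end{itemize}
Section \ref{sec:prelim} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:protocols} describes three link-level protocols and computes their yields. Section \ref{sec:num} evaluates the non-Clifford scheme, and Section \ref{sec:conc} lists open problems.

\section{Technical Preliminaries}\label{sec:prelim}
\subsection{Quantum Background}
\noindent{\bf Noise Models:} A {\it raw pair} is an EPR pair $\ket{\phi^+}$ with a random Pauli error on one half. We write $\rho_{link}$ for its state and $F_{link}$ for its fidelity. With probability $w\in(0,1)$ nothing happens to the pair. Otherwise the error is uniform on a group $G\cong\mathbb{F}_2^a$. Errors on different pairs are independent. Table \ref{tab:noise} lists the two models compared in \cite{Panigrahy22}.

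\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c|c|c}
\hline
Noise & $G$ & $a$ & $F_{link}$ & $F_{swap}$\\
\hline
Bit-flip & $\{I,X\}$ & $1$ & $(1+w)/2$ & $(1+w^2)/2$\\
White & $\{I,X,Y,Z\}$ & $2$ & $(1+3w)/4$ & $(1+3w^2)/4$\\
\hline
\end{tabular}
\caption{The two noise models.}
\label{tab:noise}
\end{table}

\noindent{\bf Fidelity:} The {\it correlators} of a two-qubit state are $c_X=\langle X\otimes X\rangle$, $c_Y=-\langle Y\otimes Y\rangle$ and $c_Z=\langle Z\otimes Z\rangle$. Its fidelity with $\ket{\phi^+}$ is
\begin{equation}\label{eq:fid}
F=(1+c_X+c_Y+c_Z)/4 .
\end{equation}
A raw pair has correlators $(1,w,w)$ under bit-flip noise and $(w,w,w)$ under white noise.\\

\noindent{\bf Entanglement Swapping:} Swapping a pair in state $\rho$ with an independent raw pair teleports one of its qubits through a Pauli channel. The measurement outcome is uniform, and the corrected state does not depend on it. The resulting fidelity is $\tr(\rho_{link}\,\rho)$.\\

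\noindent{\bf Clifford Operations:} A {\it Clifford} node can prepare ancillas in $\ket0$, apply Clifford gates and measure Pauli observables. Its choices may depend arbitrarily on random bits, earlier outcomes and classical messages.\\

\noindent{\bf Distillation \cite{BBPSSW,BDSW}:} If $F_{link}>1/2$, there is a constant $y\in(0,1)$ such that two Clifford nodes can turn $n$ raw pairs into $(y-o(1))n$ pairs whose joint fidelity with perfect EPR pairs tends to one. The fidelity here is averaged over the outcomes. Hashing achieves $y=1-S(\rho_{link})$ when this is positive, where $S$ is the entropy in bits.

\subsection{System Model}
\noindent{\bf Requests and Links:} We use the slotted model of \cite{Panigrahy22}. There are $K$ users. Requests for the pair $\{i,j\}$ arrive i.i.d.\ across slots, with mean $\lambda_{ij}=\lambda_{ji}$ and finite variance. In each slot, link $i$ makes $\alpha_{max}$ attempts, each of which yields a raw pair with probability $p_i$. No quantum state is carried into the next slot. We assume $1/2<F_{swap}<F^{th}<1$ and put $\eps=F^{th}-F_{swap}$.\\

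\noindent{\bf Architectures:} Within a slot, the nodes may run any protocol of local operations and classical communication, chosen according to the queues and the history. This includes PS, SP, purify-swap-purify and joint processing of different flows. Our constructions assume ideal gates and deterministic swaps. Our lower bound allows any operation at the switch, so it also covers probabilistic swaps.\\

\noindent{\bf Hard Threshold:} The {\it record} of a slot lists the link successes, the random choices and the measurement outcomes. At the end of the slot, the protocol delivers disjoint pairs of user qubits. Each must have fidelity at least $F^{th}$ conditioned on the record.

\begin{remark}
Conditioning on the record is how we formalize the per-pair requirement of \cite{Panigrahy22}, and our lower bound depends on it. Without it, the users could shuffle good and bad pairs and forget the permutation. The threshold would then constrain only an average, and overhead $O(\eps)$ would be immediate.
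\end{remark}

\section{Capacity Region Bounds: Main Results}\label{sec:main}
This section states our inner and outer bounds. Their proofs are in the Appendix. As in \cite{Panigrahy22}, a policy is {\it stable} if the queue lengths converge in distribution to a limit with finite mean. The capacity region consists of the rate vectors that admit a stable policy.

\begin{definition}
For $\gamma\ge0$ and $\pmb{c}=(c_1,\dots,c_K)$, let $\mathcal{R}(\gamma,\pmb{c})$ be the set of $\pmb{\lambda}$ for which there are $\mu_{ij}\ge0$ such that
\begin{equation}\label{eq:region}
\mu_{ij}+\mu_{ji}=\lambda_{ij},\qquad \sum_{j\ne i}(\lambda_{ij}+\gamma\mu_{ij})\le c_i\quad\forall i .
\end{equation}
\end{definition}

In this region, a delivered pair uses one raw pair on each of its two links, and $\gamma$ further raw pairs on one of them. We call $\gamma$ the {\it overhead}. The case $\gamma=0$ describes plain swapping with large memories.

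\begin{definition}
An overhead $\gamma$ is {\it achievable} if, for every $\pmb{\lambda}\in\mathcal{R}(\gamma,\pmb{p})$ and $\theta\in(0,1)$, the rates $\theta\alpha_{max}\pmb{\lambda}$ admit a stable policy for all sufficiently large $\alpha_{max}$.
\end{definition}

Let
\[
\gamma_0(\eps)=\frac{\ln(1/w)}{\ln(1/\eps)} .
\]
In Theorems \ref{thm:converse} and \ref{thm:clifford}, $o(1)$ refers to $\eps\to0$ and depends only on $w$ and the noise model.

\subsection{Clifford End Users}
\begin{theorem}\label{thm:converse}
There is a positive function
\[
\gamma_-(\eps)=\big(1/a-o(1)\big)\gamma_0(\eps)
\]
with the following property. Suppose that the threshold is hard, the end users are Clifford and the switch is arbitrary. Then for all $K$, $\pmb{p}$ and $\alpha_{max}$, the capacity region is contained in $\mathcal{R}(\gamma_-,\alpha_{max}\pmb{p})$.

If user $i$ may also prepare ancilla qubits in arbitrary pure states, at most $\tau_i$ per slot in expectation, the capacity region is contained in $\mathcal{R}(\gamma_-,\alpha_{max}\pmb{p}+2\pmb{\tau})$.
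\end{theorem}

\begin{theorem}\label{thm:clifford}
With ideal gates and deterministic swaps, the following overheads are achievable under a hard threshold by purifying on the links and then swapping.
\begin{enumerate}
\item[(a)] For bit-flip noise, $(1+o(1))\gamma_0(\eps)$, with Clifford users and a non-Clifford switch.
\item[(b)] For either noise model, $\big(\frac1y+\frac{2}{1-w}+o(1)\big)\gamma_0(\eps)$, with all nodes Clifford.
\end{enumerate}
\end{theorem}

To interpret these bounds, let all $p_i$ equal $p$. Summing the constraints in \eqref{eq:region} bounds the total rate by $K\alpha_{max}p/(2+\gamma)$, and uniform rates attain this value. Hence, for bit-flip noise, Clifford users and large memories, the optimal throughput is a fraction
\[
1-\Big(\frac12+o(1)\Big)\frac{\ln(1/w)}{\ln(1/\eps)}
\]
of the noiseless one. The jump at $F_{swap}$ can therefore be removed, but the loss still exceeds every positive power of $\eps$. Purifying again after the swap cannot improve even the leading constant.

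\subsection{Non-Clifford End Users}
\begin{theorem}\label{thm:fredkin}
Suppose that $F^{th}<F_{link}$, gates are ideal and swaps are deterministic. If the users and the switch can apply controlled-swap gates in addition to Clifford operations, then the overhead
\[
\gamma=\Big(\frac1y-1\Big)\frac{\eps}{F_{link}-F_{swap}}
\]
is achievable under a hard threshold, for either noise model.
\end{theorem}

Thus Theorem \ref{thm:converse} cannot follow from any argument that applies to all local operations. It also limits how few non-Clifford gates such a scheme can use. A $T$ gate can be implemented with one non-stabilizer ancilla qubit \cite{Bravyi05}. For equal $p_i$, Theorem \ref{thm:converse} gives
\[
(2+\gamma_-)\sum_{i<j}\lambda_{ij}\le K\alpha_{max}p+2\sum_i\tau_i .
\]
Users with Clifford and $T$ gates therefore need at least $(\gamma_--\gamma)/2$ $T$ gates per delivered pair to reach the total rate $K\alpha_{max}p/(2+\gamma)$. For $\gamma=O(\eps)$ this is $\Omega(1/\ln(1/\eps))$.

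\subsection{An Inequality for Parity Checks}
Theorem \ref{thm:converse} rests on a classical statement. Let $e\in G^n$ be the errors of $n$ raw pairs. For $v\in G^n$, let $\chi_v(e)=(-1)^{v\cdot e}$, and let the {\it weight} $|v|$ be the number of sites $i$ with $v_i\neq0$. Then $\mathbb{E}\chi_v=w^{|v|}$, so no nontrivial parity has bias above $w$. Learning the parities in a subspace $H\subseteq G^n$ reveals the coset of $H^\perp$ that contains $e$. Define
\[
\beta_H(\ell)=\max_{e_0}\big|\,\mathbb{E}[\chi_\ell(e)\mid e\in e_0+H^\perp]\,\big| .
\]

\begin{theorem}\label{thm:parity}
Fix $w\in(0,1)$ and $a\in\{1,2\}$. There is a finite function $\Gamma(\delta)\ge2$ on $(0,1)$, with $\Gamma(\delta)=(a+o(1))\ln(1/\delta)/\ln(1/w)$ as $\delta\to0$, such that for all $n$ and all subspaces $H\subseteq G^n$,
\[
\dim\operatorname{span}\{\ell:\beta_H(\ell)\ge w+\delta\}\le\Gamma(\delta)\dim H .
\]
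\end{theorem}

In words, each check lifts only logarithmically many independent parities above $w+\delta$. For $a=1$, a single check on $b$ bits raises the bias of each of them by $\Theta(w^b)$ when its outcome is even. The constant is therefore sharp in that case.

\section{Properties of Three Link-Level Purification Protocols}\label{sec:protocols}
Call a link-level pair {\it ready} if its state $\rho$, given the record, satisfies $\tr(\rho_{link}\rho)\ge F^{th}$. A ready pair can be swapped with a raw pair from another link and delivered. The {\it cost} of a protocol is the number of raw pairs it uses divided by its expected number of ready pairs.

Two of the protocols use auxiliary perfect EPR pairs. We charge $1/y$ raw pairs for each of these and justify the charge in Appendix \ref{app:ach}.

\subsection{Weak Parity Check}\label{sub:weak}
This protocol is for bit-flip noise. Take $b\ge2$ raw pairs and put $\zeta=b^{-2}$. Both nodes apply CNOT gates from each of the first $b-1$ pairs to the last one. The user measures its last qubit in the $Z$ basis and announces the result. After a Pauli correction, the last qubit of the switch is $\ket{s}$, where $s$ is the parity of the $b$ errors. The switch applies the rank-one measurement with vectors
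\[
\sqrt{\zeta}\ket1,\qquad\big(\ket0\pm\sqrt{1-\zeta}\ket1\big)/\sqrt2 .
\]
The first outcome has probability at most $\zeta$, and the block is then discarded.

Either of the other outcomes reweights the error distribution by a factor proportional to $1+\zeta'(-1)^s$, where $\zeta'=\zeta/(2-\zeta)$. Each of the $b-1$ remaining pairs then has $c_X=1$ and
\[
c_Y=c_Z=\frac{w+\zeta'w^{b-1}}{1+\zeta'w^b}\ge w+\frac{\zeta w^{b-1}(1-w^2)}{4} .
\]
All of them are ready if $b^{-2}w^b(1-w^2)/8>\eps$. The largest such $b$ is $(1+o(1))/\gamma_0$. The cost is at most
\[
\frac{b}{(b-1)(1-b^{-2})}=1+(1+o(1))\gamma_0 .
\]

\subsection{Parity Check with Repair}\label{sub:repair}
This protocol is Clifford and works for both noise models. As in breeding \cite{BBPSSW}, both nodes apply CNOT gates from $b$ raw pairs to one perfect pair, which they measure in the $Z$ basis. This reveals the parity of the bit flips and does not otherwise disturb the raw pairs. If the parity is odd, they measure the raw pairs one by one in the $Z$ basis until they find a flipped pair. Each pair is flipped with probability $(1-w)/2$, so at most $2/(1-w)$ raw pairs are destroyed in expectation.

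Given the record, the $b'\le b$ survivors are distributed as raw pairs conditioned on even parity. A correlator that was $1$ stays $1$. A correlator that was $w$ becomes at least
\[
\frac{w+w^{b'}}{1+w^{b'}}\ge w+\frac{w^b(1-w)}{2} .
\]
The survivors are therefore ready if $w^{b+1}(1-w)/4>\eps$. The largest such $b$ is again $(1+o(1))/\gamma_0$. The cost is at most
\[
\frac{b+1/y}{b-2/(1-w)}=1+\Big(\frac1y+\frac2{1-w}+o(1)\Big)\gamma_0 .
\]

\subsection{Coherent Blending}\label{sub:blend}
The third protocol mixes perfect and raw pairs so that no outcome tells them apart. Controlled permutations were used earlier for error suppression by Barenco et al.\ \cite{Barenco97}, and for purification by Miguel-Ramiro et al.\ \cite{Miguel25}.

Choose $N=2^s$ and an integer $k<N$ with $k/N>\eps/(F_{link}-F_{swap})$. Arrange $N$ groups of $g$ pairs on a cycle. The first $k$ groups are perfect and the rest are raw. A further $s$ perfect pairs form the control state $N^{-1/2}\sum_x\ket{x}\ket{x}$.

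Using controlled-swap gates, each node rotates its halves of the groups by the value $x$ in its control register. Both nodes then measure all control qubits in the $X$ basis. Let $z\in\{0,1\}^s$ be the bitwise sum of their outcomes, and let $U_x$ rotate the pairs by $x$ groups. The operator applied to the pairs is proportional to
\[
W_z=\frac1N\sum_x(-1)^{z\cdot x}U_x,\qquad\|W_z\|\le1 .
\]

The input is a mixture of products of Bell states $\ket{e}$. Except with probability $\eta\le NF_{link}^{\,g}$, every raw group contains an error. The error-free groups then form a single proper arc of the cycle, so the $N$ vectors $U_x\ket e$ are distinct Bell products. For any Bell-diagonal operator $O$, it follows that
\[
\bra eW_z^\dagger OW_z\ket e=\frac1{N^2}\sum_x\bra eU_x^\dagger OU_x\ket e .
\]
Apply this with $O=I$, and with $O=\rho_{link}$ acting on one output pair. For every $z$, the conditional state $\rho$ of that pair satisfies
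\[
\tr(\rho_{link}\rho)\ge\frac{F_{swap}+\frac kN(F_{link}-F_{swap})-\eta}{1+N\eta} .
\]
For large $g$ this exceeds $F^{th}$, so all $Ng$ pairs are ready. The cost is
\[
1+\frac kN\Big(\frac1y-1\Big)+\frac{s}{yNg} .
\]
By choosing $k/N$ and then $g$, we can bring it arbitrarily close to $1+\gamma$, with $\gamma$ as in Theorem \ref{thm:fredkin}.

\section{Numerical Results}\label{sec:num}
We evaluate Theorem \ref{thm:fredkin} at the default fidelities of \cite{Panigrahy22}, $F_{link}=0.9$ and $F^{th}=0.85$, with white noise. Unlike the experiments in \cite{Panigrahy22}, these values assume deterministic swaps and $\alpha_{max}\to\infty$. Here $F_{swap}\approx0.8133$ and hashing gives $y\approx0.3725$, so $\gamma\approx0.713$.

\noindent{\bf Balanced Load:} With equal links and uniform rates, coherent blending delivers a fraction $2/(2+\gamma)\approx0.737$ of the noiseless throughput. One round of the DEJMPS protocol \cite{Deutsch96} on each link delivers $(1+w^2)/4\approx0.438$.

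\noindent{\bf One Shared Link:} The example in \cite{Panigrahy22} has three users, equal links and $\lambda_{23}=0$. Since $\gamma<1$, the point $\lambda_{12}=\lambda_{13}=p/2$ lies in $\mathcal{R}(\gamma,\pmb{p})$, with all purification done on links $2$ and $3$. This point saturates link $1$, so in this direction the gap to plain noiseless swapping closes.

Theorem \ref{thm:converse} is informative only for small $\eps$. We claim no separation between Clifford and non-Clifford users at these particular fidelities.

\section{Conclusion and Open Problems}\label{sec:conc}
For Clifford users, large memories and ideal operations, exceeding the swap fidelity by $\eps$ under a hard threshold costs $\Theta(1/\ln(1/\eps))$ raw pairs per delivered pair. Controlled-swap gates reduce this to $O(\eps)$. We found the leading constant only for bit-flip noise with an unrestricted switch. It remains open for white noise and for a Clifford switch. We also do not know whether $O(1/\ln(1/\eps))$ $T$ gates per pair suffice for overhead $O(\eps)$, or whether Clifford protocols show a similar singularity at higher thresholds.

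\section{Appendix}
We first deduce Theorem \ref{thm:converse} from Theorem \ref{thm:parity}. We then complete the achievability proofs, and finally prove Theorem \ref{thm:parity}.

\subsection{Proof of Theorem \ref{thm:converse}}
Put $\delta=\eps/2$, $\Gamma=\Gamma(\delta)$ and $\gamma_-=1/\Gamma$. Fix a slot, its history, and a record of positive probability. Given the record, the protocol is a tensor product of local operations, and that of each user has a single Kraus operator. The switch enters the expectations of user observables only through an operator $M\ge0$ on its input qubits.

Consider a user who holds $n$ raw pairs, prepares $\nu$ non-stabilizer ancilla qubits and delivers $m$ qubits. Replace each such ancilla by half of a perfect EPR pair, and let the switch project the other halves onto the complex conjugate of the ancilla state. This changes only $M$ and the normalization. The user is now Clifford, with $n+\nu$ input qubits.\\

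\noindent{\bf Normal Form:} The user's Kraus operator is $A=cV\Pi$. Here $c$ is a scalar, $\Pi$ projects onto a stabilizer code with $r$ independent generators, and $V$ appends ancillas in $\ket0$ and applies a Clifford unitary. This standard form follows by induction on the measurements. Suppose that the next projector is $(I+Q)/2$. If $Q$ anticommutes with a stabilizer $R$ of the current image, then the projector acts there as $(R+Q)/2$, which is a multiple of a Clifford unitary. Otherwise $Q$ acts as an input Pauli that commutes with the generators, and the projector is absorbed in $\Pi$.

For a Pauli $P$ on a delivered qubit, $A^\dagger PA$ is therefore either $0$ or $|c|^2\Pi\sigma_P$, where $\sigma_P$ is a Hermitian input Pauli commuting with the generators. In the second case $PA=A\sigma_P$, so $P\mapsto\sigma_P$ preserves commutation and anticommutation.

Since $F^{th}>1/2$, equation \eqref{eq:fid} shows that at least two correlators of each delivered pair are nonzero. Each delivered qubit thus gives an anticommuting pair of logical operators of the code, and pairs from different qubits commute. Hence
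\begin{equation}\label{eq:count}
m\le n+\nu-r .
\end{equation}

\noindent{\bf Bounding the Correlators:} Let $E_e$ be the Pauli error with pattern $e\in G^n$. Each input Pauli $\sigma$ defines a vector $\hat\sigma\in G^n$ through $E_e\sigma E_e=\chi_{\hat\sigma}(e)\sigma$. This map is linear on Paulis modulo phases. Let $H$ be the image of the stabilizer group, so $\dim H\le r$. Set $\beta(P)=\beta_H(\hat\sigma_P)$, or $\beta(P)=0$ if $A^\dagger PA=0$.

Multiplying the link state by an operator $O$ on the user's side, and tracing out the user, leaves the operator
\[
\mathcal{T}(O)=2^{-n-\nu}\,\mathbb{E}_e\,(E_eOE_e)^{\mathsf T}
\]
at the switch. The projector $\Pi_s=E_e\Pi E_e$ depends only on the coset $s$ of $H^\perp$ that contains $e$. So
\[
\mathcal{T}(\Pi\sigma_P)=2^{-n-\nu}\sum_s\Pr[s]\;\mathbb{E}[\chi_{\hat\sigma_P}\mid s]\,(\Pi_s\sigma_P)^{\mathsf T}.
\]
Because $\pm\Pi_s\sigma_P\le\Pi_s$, we obtain
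\[
\pm\mathcal{T}(A^\dagger PA)\le\beta(P)\,\mathcal{T}(A^\dagger A).
\]

If Hermitian operators satisfy $\pm O_1\le O_1'$ and $\pm O_2\le O_2'$, then $\pm O_1\otimes O_2\le O_1'\otimes O_2'$. To see this, add the positive operators $(O_1'\mp O_1)\otimes(O_2'+O_2)$ and $(O_1'\pm O_1)\otimes(O_2'-O_2)$. Apply this to the two users $i,j$ of a delivered pair, tensor with $\mathcal{T}(A^\dagger A)$ for every other user, and take the trace against $M$. The result is $|c_P|\le\beta_i(P)\beta_j(P)$. Therefore
\begin{equation}\label{eq:product}
F^{th}\le\frac14\Big(1+\sum_{P\in\{X,Y,Z\}}\beta_i(P)\beta_j(P)\Big).
\end{equation}

\noindent{\bf Counting Improved Qubits:} Call $P$ {\it strong} if $\beta(P)\ge w+\delta$. Call a delivered qubit {\it improved} if it has at least one strong Pauli under white noise, or at least two under bit-flip noise.

Suppose that neither qubit of a delivered pair is improved. By Cauchy--Schwarz, the sum in \eqref{eq:product} is at most $3(w+\delta)^2$ under white noise, and at most $1+2(w+\delta)^2$ under bit-flip noise. Since $\delta\le1/4$, both cases give
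\[
F^{th}\le F_{swap}+\tfrac34\delta(2w+\delta)<F_{swap}+\eps,
\]
a contradiction. So every delivered pair contains an improved qubit.

Let our user have $J$ improved qubits. We claim that the vectors $\hat\sigma_P$ with $P$ strong span a space of dimension at least $J-2\nu$.

Under white noise, choose one strong Pauli on each improved qubit. The commutation relations make the resulting $\sigma_P$ independent, and the kernel of $\sigma\mapsto\hat\sigma$ has dimension $2\nu$. The claim follows.

Under bit-flip noise, choose two on each improved qubit. The resulting $\sigma_P$ span a nondegenerate symplectic space of dimension $2J$. Its elements that are products of $I$ and $X$ commute with each other, so they form a subspace of dimension at most $J$. Products of $I$ and $X$ have codimension $\nu$ in the kernel of $\sigma\mapsto\hat\sigma$. The image therefore has dimension at least $2J-(J+\nu)$, and the claim again follows.

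Theorem \ref{thm:parity} and \eqref{eq:count} now give $J-2\nu\le\Gamma(n+\nu-m)$. As $\Gamma\ge2$,
\begin{equation}\label{eq:slot}
m+\gamma_-J\le n+2\nu .
\end{equation}

\noindent{\bf Passing to Rates:} Charge each delivered pair to an endpoint whose qubit is improved. Take expectations in \eqref{eq:slot} and average over slots. Along a subsequence, the mean number of $\{i,j\}$ pairs charged to $i$ per slot converges to some $\mu_{ij}$ for all $i,j$. These limits satisfy
\[
\sum_{j\ne i}(\mu_{ij}+\mu_{ji}+\gamma_-\mu_{ij})\le\alpha_{max}p_i+2\tau_i .
\]
Under a stable policy, the backlog divided by time tends to zero in probability, so $\mu_{ij}+\mu_{ji}\ge\lambda_{ij}$. Decreasing the $\mu_{ij}$ if necessary gives \eqref{eq:region}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:clifford} and Theorem \ref{thm:fredkin}}\label{app:ach}
Fix one of the protocols of Section \ref{sec:protocols}, with cost at most $1+\gamma$, and run it on many independent blocks. With perfect auxiliary pairs, every output satisfies $\tr(\rho_{link}\rho)\ge F^{th}+\Delta$ for some fixed $\Delta>0$.

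Now obtain the auxiliary pairs by distillation. The joint state of the record and the qubits changes by $o(1)$ in trace distance as the number of blocks grows. For a given output position, let $\Omega$ be the set of records on which that position is output but is not ready. Consider the observable $\mathbf{1}_\Omega\otimes(\rho_{link}-F^{th}I)$, which has norm at most one. Its actual expectation is at most $0$. Its ideal expectation is at least $\Delta$ times the ideal probability of $\Omega$. Hence $\Omega$ has probability $o(1)$ in both cases, uniformly over positions.

We discard the outputs that are not ready. By the law of large numbers, $n$ raw pairs then give at least $(1-o(1))n/(1+\gamma)$ ready pairs with probability tending to one.

Let $\pmb{\lambda}\in\mathcal{R}(\gamma,\pmb{p})$ with split $\mu_{ij}$, and let $\theta<\theta'<1$. In each slot and for each $j$, link $i$ purifies $\lfloor\theta'\alpha_{max}(1+\gamma)\mu_{ij}\rfloor$ raw pairs and sets aside $\lfloor\theta'\alpha_{max}\mu_{ji}\rfloor$ more. By \eqref{eq:region} this needs at most $\theta'\alpha_{max}p_i$ pairs, which are available with probability tending to one. The switch swaps the ready pairs that link $i$ made for $j$ with the raw pairs that link $j$ set aside for $i$.

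The service offered to queue $\{i,j\}$ is bounded and i.i.d.\ across slots. If $\lambda_{ij}>0$, its mean exceeds $\theta\alpha_{max}\lambda_{ij}$ for large $\alpha_{max}$. A reflected random walk with negative drift and finite variance has a limiting distribution with finite mean \cite{Kiefer56}, so the policy is stable.

Thus $\gamma$ is achievable. Since $\theta<1$ is arbitrary, a limit of achievable overheads is also achievable. Sections \ref{sub:weak}, \ref{sub:repair} and \ref{sub:blend} now give the three claims. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:parity}}
We first reduce to the zero syndrome. We then enlarge $H$ so that every parity of bias at least $w$ is equivalent to one on at most a single site. Finally we count the improved sites by varying the noise level.

For a noise parameter $x\in(0,1)$ in place of $w$, define
\[
Z_H(x)=\sum_{v\in H}x^{|v|},\qquad B_H(\ell,x)=\frac{\sum_{v\in\ell+H}x^{|v|}}{Z_H(x)} .
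\]
Expanding the indicator of $H^\perp$ in characters gives $B_H(\ell,x)=\mathbb{E}[\chi_\ell\mid e\in H^\perp]$ and
\begin{equation}\label{eq:L}
L_H(x):=-\ln\Pr[e\in H^\perp]=\ln\frac{2^{\dim H}}{Z_H(x)}\le\dim H\cdot\ln2 .
\end{equation}

\noindent{\bf Random-Cluster Representation:} For $C\subseteq[n]$, let $H_C=\{v\in H:\supp v\subseteq C\}$ and $h(C)=\dim H_C$. Let $\mathbb{P}_x$ be the product measure that puts each site in $C$ with probability $x$. Define the probability measure
\[
\varphi_{H,x}(C)\propto\mathbb{P}_x(C)\,2^{h(C)} .
\]
Let $D_\ell$ be the increasing event that some vector of $\ell+H$ is supported in $C$. On $D_\ell$ there are exactly $2^{h(C)}$ such vectors. Since $x^{|v|}=\mathbb{P}_x[\supp v\subseteq C]$,
\begin{equation}\label{eq:FK}
B_H(\ell,x)=\varphi_{H,x}(D_\ell).
\end{equation}

The FKG inequality \cite{Grimmett06} states that increasing functions are nonnegatively correlated under any positive measure on subsets with log-supermodular weights. The function $h$ is supermodular, because $H_{C\cup C'}\supseteq H_C+H_{C'}$ and $H_{C\cap C'}=H_C\cap H_{C'}$. So the inequality applies to $\varphi_{H,x}$, to $\mathbb{P}_x$, and to their conditionings on the states of any sites.

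Adding a site to $C$ raises $h$ by at least $0$ and at most $a$. Thus $2^{h(C)}$ is increasing and $2^{h(C)-a|C|}$ is decreasing. For every increasing event $A$, the FKG inequality gives
\begin{equation}\label{eq:dom}
\mathbb{P}_x(A)\le\varphi_{H,x}(A)\le\mathbb{P}_{x^+}(A),\quad x^+=\frac{2^ax}{1-x+2^ax}.
\end{equation}

\begin{lemma}\label{lem:ginibre}
If $H\subseteq H'$, then $\beta_H(\ell)\le B_H(\ell,w)\le B_{H'}(\ell,w)$.
\end{lemma}
\begin{IEEEproof}
The first inequality is Ginibre's argument \cite{Ginibre70}. Let $\pi$ be the law of $e$. For a coset $s$ of $H^\perp$, put $S_s(\ell)=\sum_{e\in s}\pi(e)\chi_\ell(e)$, and write $S_0$ when $s=H^\perp$. Then
\begin{multline*}
S_0(\ell)S_s(0)\pm S_0(0)S_s(\ell)\\
=\sum_{d\in s}(1\pm\chi_\ell(d))\sum_{e\in H^\perp}\chi_\ell(e)\pi(e)\pi(e+d).
\end{multline*}
The factor of $\pi(e)\pi(e+d)$ at site $i$ is a nonnegative combination of $1$ and the indicator of $e_i\in\{0,d_i\}$. So the product is a nonnegative combination of indicators of subgroups. A character has a nonnegative sum over any subgroup. The displayed expression is therefore nonnegative for both signs, which proves the first inequality.

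For the second, $\dim H'_C-\dim H_C=\dim\big((H'_C+H)/H\big)$ is increasing in $C$. So $\varphi_{H',w}$ has an increasing density with respect to $\varphi_{H,w}$. The event $D_\ell$ also grows when $H$ is replaced by $H'$. Now apply the FKG inequality and \eqref{eq:FK}.
\end{IEEEproof}

The next inequality is classical for product measures. Grimmett and Piza \cite{Grimmett97} proved a version for random-cluster measures. We include a proof because we need the exact exponent.

\begin{lemma}\label{lem:power}
For an increasing event $A$ and $0<x_0\le x<1$,
\[
\varphi_{H,x}(A)\ge\varphi_{H,x_0}(A)^{\ln x/\ln x_0}.
\]
\end{lemma}
\begin{IEEEproof}
Assume that $A$ is nonempty. Write $\varphi=\varphi_{H,x}$, $\psi=\varphi(\cdot\mid A)$ and $u(x)=-\ln\varphi(A)$. Differentiating gives
\[
-x(1-x)u'(x)=\mathbb{E}_\psi|C|-\mathbb{E}_\varphi|C| .
\]
Let $\varphi_i$ and $\psi_i$ be the conditional probabilities of $i\in C$ under $\varphi$ and $\psi$, given $C\cap[i-1]$. We have $\varphi_i\ge x$. By the FKG inequality, $\psi_i\ge\varphi_i$, the function $\varphi_i$ is increasing, and $\mathbb{E}_\psi\varphi_i\ge\mathbb{E}_\varphi\varphi_i$.

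The binary relative entropy $d(\psi_i\|\varphi_i)$ is convex in $\psi_i\in[\varphi_i,1]$, and $\ln(1/z)/(1-z)$ decreases in $z$. So
\[
d(\psi_i\|\varphi_i)\le(\psi_i-\varphi_i)\frac{\ln(1/\varphi_i)}{1-\varphi_i}\le(\psi_i-\varphi_i)\frac{\ln(1/x)}{1-x}.
\]
The relative entropy of $\psi$ with respect to $\varphi$ equals $u$. By the chain rule,
\begin{align*}
u=\sum_i\mathbb{E}_\psi\, d(\psi_i\|\varphi_i)&\le\frac{\ln(1/x)}{1-x}\big(\mathbb{E}_\psi|C|-\mathbb{E}_\varphi|C|\big)\\
&=-x\ln(1/x)\,u' .
\end{align*}
Hence $u(x)/\ln(1/x)$ is nonincreasing, as required.
\end{IEEEproof}

We next refine the Moore--Shannon inequality \cite{Moore56}. If no single site is needed for an event, the event fails only to second order.

\begin{lemma}\label{lem:second}
For $x_0,\xi\in(0,1)$ there is $c>0$ such that the following holds for all $n\ge1$. If $A$ is increasing and $\mathbb{P}_{x_0}(A\mid i\notin C)\ge\xi$ for every site $i$, then $\mathbb{P}_{1-t}(A)\ge1-ct^2$ for $0<t\le1-x_0$.
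\end{lemma}
\begin{IEEEproof}
Let $f(t)=1-\mathbb{P}_{1-t}(A)$, which we may assume lies in $(0,1)$. Let $I_i$ be the probability that site $i$ is pivotal for $A$. Put $k=\max\{1,\ln\xi/\ln x_0\}$. Lemma \ref{lem:power} with $H=0$ gives $\mathbb{P}_{1-t}(A\mid i\notin C)\ge(1-t)^k\ge1-kt$. So $I_i\le kt$.

Let $\omega_d$ be the weight at level $d$ in the biased Fourier expansion of $\mathbf{1}_A$. We use the following standard identities for increasing events \cite[Sec.~8.4]{ODonnell14}:
\begin{gather*}
f'=\sum_iI_i,\qquad\sum_{d\ge1}\omega_d=f(1-f),\\
\sum_{d\ge1}d\,\omega_d=t(1-t)\sum_iI_i,\qquad\omega_1=t(1-t)\sum_iI_i^2 .
\end{gather*}
They imply
\[
2f(1-f)\le\omega_1+\sum_{d\ge1}d\,\omega_d\le(1+kt)\,t(1-t)f' .
\]
With $z=t/(1-t)\ge t$, this gives $\frac{d\ln(f/(1-f))}{d\ln z}\ge\frac{2}{1+kz}$. Equivalently,
\[
\frac{f}{1-f}\cdot\frac{(1+kz)^2}{z^2}
\]
is nondecreasing in $t$. At $t=1-x_0$ we have $1-f\ge\xi$, so this quantity is bounded by some $c'$ that depends only on $x_0$ and $\xi$. Hence $f\le c'z^2\le c't^2/x_0^2$.
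\end{IEEEproof}

The main step is the following structural lemma. We write $[u]_i$ for the vector with symbol $u\in G$ at site $i$ and zeros elsewhere.

\begin{lemma}\label{lem:structure}
For every $\eta\in(0,1/4)$ there is $t\in(0,1-w)$, depending only on $\eta$, $w$ and $a$, such that every subspace $H$ is contained in a subspace $\bar H$ with these properties.
\begin{enumerate}
\item[(i)] $L:=L_{\bar H}(1-t)\le\dim H\cdot\ln2/(1-4\eta)$.
\item[(ii)] $\dim\bar H\le4L/t$.
\item[(iii)] If $B_{\bar H}(\ell,w)\ge w$, then $\ell+\bar H$ contains a vector of weight at most one.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\tilde w=2w/(1+w)$, so that $\tilde w^2<w$. Put $\xi=w(w-\tilde w^2)/17$. Take $c$ from Lemma \ref{lem:second} with $x_0=w^+$, and let $t=\min\{1-w^+,\eta/c\}$.

Start with $\bar H=H$. While some $\ell\notin\bar H$ has $B_{\bar H}(\ell,1-t)\ge1-\eta t$, add it to $\bar H$. Let $d$ be the final dimension.

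{\it Properties (i) and (ii).} Work at noise parameter $1-t$. Each addition multiplies $\Pr[e\in\bar H^\perp]$ by at least $1-\eta t/2\ge\exp(-\eta t)$. With \eqref{eq:L}, this gives
\[
L\le\dim H\cdot\ln2+\eta td .
\]
At least $d/a$ sites occur as the last nonzero site of a vector in $\bar H$. Reveal $e_1,e_2,\dots$ in order. At each such site, the corresponding check is satisfied with conditional probability at most $1-t/2$. Therefore $L\ge td/(2a)\ge td/4$, which is (ii). Substituting $td\le4L$ above gives (i).

{\it Essential sites.} From now on, $D_\ell$ and $h$ refer to $\bar H$. Write $\varphi=\varphi_{\bar H,w}$ and $\mathbb{P}=\mathbb{P}_{w^+}$. By \eqref{eq:dom}, $\varphi\le\mathbb{P}$ on increasing events. Define the increasing event
\[
E(\ell,i)=\{C:\ C\setminus\{i\}\in D_\ell\},
\]
and call $i$ {\it essential} for $\ell$ if $\mathbb{P}(E(\ell,i))<\xi$.

Every $\ell\notin\bar H$ has an essential site. Otherwise \eqref{eq:FK}, \eqref{eq:dom} and Lemma \ref{lem:second} would give $B_{\bar H}(\ell,1-t)\ge1-ct^2\ge1-\eta t$, and the construction would not have stopped. Moreover,
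\begin{equation}\label{eq:own}
[u]_i\notin\bar H\ \Longrightarrow\ \mathbb{P}\big(E([u]_i,i)\big)<\xi .
\end{equation}
Indeed, no $j\ne i$ is essential for $[u]_i$, since $E([u]_i,j)$ contains the event $i\in C$.

{\it Property (iii).} Suppose that $\varphi(D_\ell)\ge w$ and that $\ell+\bar H$ has no vector of weight at most one. We find two sites that $D_\ell$ almost always needs, and derive a contradiction.

Let $i$ be essential for $\ell$. For $u\in G$ put $A_u=E(\ell+[u]_i,i)$. These events cover $D_\ell$, so we can fix $u$ with $\mathbb{P}(A_u)\ge w/4>\xi$. Consider any $u'\neq u$. If $[u+u']_i\in\bar H$, then $A_{u'}=A_u$. Otherwise we use the inclusion $A_u\cap A_{u'}\subseteq E([u+u']_i,i)$. Together with \eqref{eq:own} and the FKG inequality, it gives $\mathbb{P}(A_{u'})\le4\xi/w$.

By assumption $\ell+[u]_i\notin\bar H$, so this vector has an essential site $j$. We have $j\ne i$ because $\mathbb{P}(A_u)>\xi$. The event $E(\ell,j)$ is covered by $E(\ell+[u]_i,j)$ and those $A_{u'}$ that differ from $A_u$. Hence
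\begin{equation}\label{eq:two}
\mathbb{P}(E(\ell,i))<\xi,\qquad\mathbb{P}(E(\ell,j))\le13\xi/w<w .
\end{equation}

Let $s\in\{i,j\}$. If $\bar H$ contained every vector supported at $s$, then $E(\ell,s)$ would equal $D_\ell$, contrary to \eqref{eq:two}. So $[u']_s\notin\bar H$ for some $u'$. The event $E([u']_s,s)$ does not depend on site $s$, and by \eqref{eq:own} it has $\varphi$-probability less than $\xi$. Outside this event, no vector of $\bar H$ supported in $C\cup\{s\}$ has symbol $u'$ at $s$. Then
\[
h(C\cup\{s\})-h(C\setminus\{s\})\le a-1\le1 ,
\]
and the $\varphi$-probability of $s\in C$, given all other sites, is at most $\tilde w$. Applying this at $i$ and then at $j$ gives
\[
\varphi(i,j\in C)\le\tilde w\,\varphi(j\in C)+\xi\le\tilde w^2+2\xi .
\]
Finally, $D_\ell\subseteq\{i,j\in C\}\cup E(\ell,i)\cup E(\ell,j)$. With \eqref{eq:two}, we get $\varphi(D_\ell)\le\tilde w^2+16\xi/w<w$, a contradiction.
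\end{IEEEproof}

\noindent{\bf Counting Improved Sites:} Fix $\eta$, and take $t$, $\bar H$ and $L$ from Lemma \ref{lem:structure}. Let $U$ be the set of sites $i$ such that $B_{\bar H}([u]_i,w)\ge w+\delta$ for some $u\ne0$. By Lemma \ref{lem:ginibre} and property (iii), every $\ell$ with $\beta_H(\ell)\ge w+\delta$ is the sum of a vector in $\bar H$ and a vector supported in $U$. These $\ell$ therefore span a space of dimension at most $\dim\bar H+a|U|$.

For $u\ne0$ define
\[
g_{i,u}(x)=\frac{\sum_{v\in\bar H,\,v_i=u}x^{|v|-1}}{\sum_{v\in\bar H,\,v_i=0}x^{|v|}},\qquad g_i=\sum_{u\ne0}g_{i,u}.
\]
As in \eqref{eq:FK}, $g_{i,u}(x)=\varphi_{\bar H,x}(D_{[u]_i}\mid i\notin C)$. This conditional measure is the random-cluster measure of the subspace $\{v\in\bar H:v_i=0\}$ on the other sites. So Lemma \ref{lem:power} applies to $g_{i,u}$. Splitting the sums in $B_{\bar H}$ according to $v_i$ gives
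\[
B_{\bar H}([u]_i,w)=\frac{w+g_{i,u}+w(g_i-g_{i,u})}{1+wg_i}\le w+g_i ,
\]
with all functions evaluated at $w$.

Let $k=1+\ln(3/\delta)/\ln(1/w)$. For each $i\in U$, some $u$ has $g_{i,u}(w)\ge\delta/3=w^{k-1}$. Lemma \ref{lem:power} then gives $xg_i(x)\ge x^k$ for $w\le x<1$. On that range,
\[
x\frac{d}{dx}\ln Z_{\bar H}(x)=\sum_i\frac{xg_i(x)}{1+xg_i(x)}\ge|U|\,\frac{x^k}{1+x^k}.
\]
Divide by $x$ and integrate from $1-t$ to $1$. Since $Z_{\bar H}(1)=2^{\dim\bar H}$, equation \eqref{eq:L} yields
\[
L\ge\frac{|U|}{k}\ln\frac{2}{1+(1-t)^k}.
\]
By (i) and (ii), the dimension of the span is at most $\dim H$ times
\[
\frac{1}{1-4\eta}\left(\frac{4\ln2}{t}+\frac{ak}{1-\log_2\big(1+(1-t)^k\big)}\right).
\]
This factor is finite and does not depend on $n$ or $H$. As $\delta\to0$ with $\eta$ fixed, it is asymptotic to $\frac{a}{1-4\eta}\ln(1/\delta)/\ln(1/w)$. Taking the infimum over $\eta$, and then the maximum with $2$, gives the required function $\Gamma$. \hfill$\blacksquare$

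\begin{thebibliography}{99}
\bibitem{Vasantam22} T.~Vasantam and D.~Towsley. A throughput optimal scheduling policy for a quantum switch. In {\it Quantum Computing, Communication, and Simulation II}. SPIE, 2022.
\bibitem{Panigrahy22} N.~K. Panigrahy, T.~Vasantam, D.~Towsley, and L.~Tassiulas. On the capacity region of a quantum switch with entanglement purification. arXiv:2212.01463, 2022.
\bibitem{BBPSSW} C.~H. Bennett, G.~Brassard, S.~Popescu, B.~Schumacher, J.~A. Smolin, and W.~K. Wootters. Purification of noisy entanglement and faithful teleportation via noisy channels. {\it Phys. Rev. Lett.}, 76:722, 1996.
\bibitem{Deutsch96} D.~Deutsch, A.~Ekert, R.~Jozsa, C.~Macchiavello, S.~Popescu, and A.~Sanpera. Quantum privacy amplification and the security of quantum cryptography over noisy channels. {\it Phys. Rev. Lett.}, 77:2818, 1996.
\bibitem{BDSW} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters. Mixed-state entanglement and quantum error correction. {\it Phys. Rev. A}, 54:3824, 1996.
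\bibitem{Jia24} Z.~Jia and L.~Chen. From entanglement purification scheduling to fidelity-constrained multi-flow routing. arXiv:2408.08243, 2024.
\bibitem{Mandilara26} A.~Mandilara, A.~Tsili, D.~Syvridis, and K.~Christodoulopoulos. Optimal entanglement routing in quantum repeater chains: Beyond fixed operation order and purification schedule. arXiv:2609.37206, 2026.
\bibitem{Rozpedek18} F.~Rozp\k{e}dek, T.~Schiet, L.~P. Thinh, D.~Elkouss, A.~C. Doherty, and S.~Wehner. Optimizing practical entanglement distillation. arXiv:1803.10111, 2018.
\bibitem{Zang24} A.~Zang, X.~Chen, E.~Chitambar, M.~Suchara, and T.~Zhong. No-go theorems for universal entanglement purification. arXiv:2407.21760, 2024.
\bibitem{Li26} J.~Li, W.~Xie, J.~Wu, H.~Chen, and X.-Y. Li. Entanglement theory without magic. arXiv:2608.18440, 2026.
\bibitem{Wu26} Y.~Wu. Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey. arXiv:2608.22837, 2026.
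\bibitem{Chang02} M.-C. Chang. A polynomial bound in Freiman's theorem. {\it Duke Math. J.}, 113:399--419, 2002.
\bibitem{Gopalan12} P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin. On the locality of codeword symbols. {\it IEEE Trans. Inf. Theory}, 58:6925--6934, 2012.
\bibitem{Ginibre70} J.~Ginibre. General formulation of Griffiths' inequalities. {\it Commun. Math. Phys.}, 16:310--328, 1970.
\bibitem{Grimmett06} G.~Grimmett. {\it The Random-Cluster Model}. Springer, 2006.
\bibitem{Moore56} E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. {\it J. Franklin Inst.}, 262:191--208, 1956.
\bibitem{Bravyi05} S.~Bravyi and A.~Kitaev. Universal quantum computation with ideal Clifford gates and noisy ancillas. {\it Phys. Rev. A}, 71:022316, 2005.
\bibitem{Barenco97} A.~Barenco, A.~Berthiaume, D.~Deutsch, A.~Ekert, R.~Jozsa, and C.~Macchiavello. Stabilization of quantum computations by symmetrization. {\it SIAM J. Comput.}, 26:1541--1557, 1997.
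\bibitem{Miguel25} J.~Miguel-Ramiro, A.~Pirker, and W.~D\"ur. Improving entanglement purification through coherent superposition of roles. {\it Quantum}, 9, 2025.
\bibitem{Kiefer56} J.~Kiefer and J.~Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. {\it Ann. Math. Statist.}, 27:147--161, 1956.
\bibitem{Grimmett97} G.~R. Grimmett and M.~S.~T. Piza. Decay of correlations in random-cluster models. {\it Commun. Math. Phys.}, 189:465--480, 1997.
\bibitem{ODonnell14} R.~O'Donnell. {\it Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
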